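# A SQUARE-ROOT LAW FOR TIME-PARALLEL DOMAIN DECOMPOSITION AND ITS APPLICATION TO PLASTICITY WITH LINEAR KINEMATIC HARDENING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carstensen proved mesh-independent convergence of the Schwarz method for one time step of elastoplasticity with hardening. We treat $N$ time steps simultaneously, for a quadratic energy and a convex, possibly non-smooth dissipation that is additive over a stable space decomposition. A relative accuracy $\delta\in[e^{-cN},N^{-2}]$ is reached in $O(\sqrt{N\log(1/\delta)})$ rounds of independent subspace problems. A randomized multilevel method reaches it in mean square with $N^{1/2+o(1)}\log(1/\delta)$ rounds and expected total work $N^{1+o(1)}\log(1/\delta)$. For plasticity with linear kinematic hardening the constants do not depend on the mesh size. The order $\sqrt{N\log(1/\delta)}$ is optimal in two models: for deterministic methods that access the abstract problem through single-step solves, and for all methods with nearest-neighbour communication on a family of discrete von Mises problems.

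*Mathematics Subject Classification.* 65M55, 65Y05, 74C05, 90C25.

*Key words and phrases.* domain decomposition, parallel-in-time methods, variational inequality, elastoplasticity, lower complexity bounds.

## 1. Introduction

Domain decomposition makes one load step of an elastoplastic body parallel in space. Carstensen [C] showed that the Schwarz method contracts independently of the mesh size if the material hardens and the plastic strains are split without overlap. Later work on the single step includes a multigrid solver [Sa] and an exact formula for the contraction number [P]. The problem of plasticity is an evolution, however. Each step starts from the plastic strain left by its predecessor, so time stepping with $N$ steps takes at least $N$ consecutive rounds of subdomain solves, whatever the number of processors.

Iterations on the whole time interval aim to avoid this. The standard analyses of Schwarz waveform relaxation [GS], parareal [LMT, GH] and multigrid in time [F] use linearity, parabolic damping or smoothness of the flow. A plastic flow rule has none of these properties. Monotonicity yields convergence for the LATIN method [La] and for Schwarz-like methods for degenerate elliptic-parabolic equations [EH]. We know of no earlier result that computes $N$ steps of an elastoplastic evolution, for arbitrary loads and to accuracy $N^{-2}$, say, in $o(N)$ rounds.

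Roughly, this paper shows that $\sqrt N$ rounds are necessary and sufficient, and that little extra work is needed to achieve them. We assume a quadratic energy, a stable decomposition, and the additivity hypothesis of [C]. No regularity of the loads or of the solution is required.

Theorem 2.1 gives a simple iteration whose error after $n$ rounds is of order $\exp(-cn^2/N)$, up to a polynomial factor. Theorem 2.2 reduces the total work to almost $N$ by means of random coarse time grids. Theorem 2.3 identifies the exact optimal exponent for deterministic methods based on exact single-step solves. Theorem 5.1 shows that the obstruction occurs in von Mises plasticity itself: suitable loads carry a small disturbance across $n$ subdomains in $N$ steps and damp it only by $\exp(-Cn^2/N)$.

The general results are stated in §2 and proved in §3. The material models follow in §4. Their decomposition and the lower bound in plasticity are the subject of §5.

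## 2. General results

Let $X\neq\{0\}$ be a real Hilbert space with closed subspaces $X_1,\dots,X_J$, $J\ge1$. We assume that every $x\in X$ has a decomposition

$$x=\sum_{j=1}^Jx_j,\qquad x_j\in X_j,\qquad \sum_{j=1}^J\|x_j\|^2\le C_X^2\|x\|^2, \tag{2.1}$$

and set $\gamma:=3JC_X^2$. Cauchy's inequality gives $JC_X^2\ge1$, so $\gamma\geq3$.

Let $N\ge2$. For $k=1,\dots,N$ let $\ell_k\in X^*$, and let $\psi_k:X\to(-\infty,+\infty]$ be proper, convex, lower semi-continuous and additive as in [C, (2.7)]:

$$\psi_k\Big(\sum_{j=1}^Jx_j\Big)=\sum_{j=1}^J\psi_k(x_j)\qquad(x_j\in X_j). \tag{2.2}$$

For $J=1$, both (2.1) and (2.2) hold trivially, with $\gamma=3$. The task is to compute the sequence

$$z_0:=0,\qquad z_k:=\operatorname*{argmin}_{z\in X}\ \tfrac12\|z\|^2-\ell_k(z)+\psi_k(z-z_{k-1})\qquad(k=1,\dots,N). \tag{2.3}$$

Errors are measured relative to

$$R:=\max\Big\{\max_k\|z_k\|,\ \Big(\sum_k\|z_k-z_{k-1}\|^2\Big)^{1/2}\Big\}.$$

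The functional $F_k:=\psi_k-\ell_k$ also satisfies (2.2). A *local problem* is the evaluation of

$$S_{j,k}(t,y):=\operatorname*{argmin}_{w\in X_j}\ \tfrac12\|w-y\|^2+tF_k(w)\qquad(t>0,\ y\in X). \tag{2.4}$$

This is the type of subspace problem solved in [C]. A *round* consists of finitely many local problems whose data are all known when the round begins, so that they can be solved in parallel.

Between rounds our algorithms only form linear combinations and solve first-order recursions in $k$ with scalar coefficients. Such a recursion of length $M$ takes $O(M)$ vector operations in parallel depth $O(\log M)$ [LF]. The *work* is the total number of local problems and vector operations in $X$.

**Algorithm 2.1.** *Given $\mu\in(0,1)$, set $t:=\mu/J$, $v^0_{j,k}:=0$ and $z_k^0:=0$. For $\nu=1,2,\dots$ compute, in parallel for all $j$ and $k$,*

$$v^\nu_{j,k}:=S_{j,k}\big(t,\ v^{\nu-1}_{j,k}-tz_k^{\nu-1}\big), \tag{2.5}$$

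*and determine $z^\nu$ from $z_0^\nu=0$ and*

$$z_k^\nu-z_{k-1}^\nu+\mu\,(z_k^\nu-z_k^{\nu-1})=\sum_{j=1}^J\big(2v_{j,k}^\nu-v_{j,k}^{\nu-1}\big). \tag{2.6}$$

**Theorem 2.1.** *Assume (2.1) and (2.2). Let $1\le n\le N$ and $\mu:=n/(2\gamma N)$. After $n$ rounds, Algorithm 2.1 satisfies*

$$\max_k\|z_k^n-z_k\|\le2\gamma\sqrt{N/n}\ \exp\Big(-\frac{n^2}{10\gamma^2N}\Big)\,R .$$

Thus $C\sqrt{N\log(1/\delta)}$ rounds give an error at most $\delta R$ if $e^{-cN}\le\delta\le N^{-2}$, where $c$ and $C$ depend only on $\gamma$. Every round visits all time steps, so the work grows like $N^{3/2}$. The next theorem removes almost all of this excess.

**Theorem 2.2.** *Assume (2.1) and (2.2). Let $L\ge1$ be an integer with $4^L\le N$, and let $0<\delta<1$. The randomized algorithm of §3.2 returns $\tilde z_1,\dots,\tilde z_N$ with*

$$\mathbb E\max_k\|\tilde z_k-z_k\|^2\le\delta^2R^2 .$$

*It uses at most $\Lambda\sqrt N$ rounds and expected work at most $\Lambda JN^{1+1/(2L)}$. Here $\Lambda:=(C\log N)^{L+1}\log(N/\delta)$, and $C$ depends only on $\gamma$.*

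For fixed $J$ and $\gamma$, $\delta\le1/2$ and $L\approx\sqrt{\log N}$, this means $N^{1/2+o(1)}\log(1/\delta)$ rounds and work $N^{1+o(1)}\log(1/\delta)$.

For the first lower bound let $J=1$, so that a local problem is a complete time step, and let $X$ be infinite-dimensional. Consider deterministic methods that learn about $F_1,\dots,F_N$ only through $n$ rounds of evaluations of (2.4), with arbitrary computations in between. Let $E(n,N)$ be the infimum of all $\delta$ for which some such method approximates $z_N$ within $\delta R$ for all data.

**Theorem 2.3.** *Let $I(x):=\frac12(1+x)\log(1+x)+\frac12(1-x)\log(1-x)$. For $1\le n<N$,*

$$(N+1)^{-2}\,e^{-NI(n/N)}\le E(n,N)\le2\sqrt{N/n}\ e^{-NI(n/N)} .$$

**Remark 2.1.** We have $x^2/2\le I(x)\le x^2$ on $[0,1)$. The same Gaussian scale is known from the approximation of $x^N$ by polynomials of degree $n$ [NR] and from Carne's estimate for Markov chains [Ca]. Those results concern powers of one linear operator. Here the $N$ maps are nonlinear and unrelated to each other.

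**Remark 2.2.** Algorithm 2.1 is the Douglas–Rachford method [LM] in a product space, as in [Sp], and is related to the LATIN method. The square-root gain of this splitting for strongly monotone, cocoercive operators is known [G]. Our observation is that it applies to the backward difference in a weighted norm. Theorem 2.2 combines proximal steps [R], variance reduction as in [JZ], and recursion on sampled problems, an idea familiar from [ST].

## 3. Proofs of the theorems

### 3.1. Proof of Theorem 2.1

For sequences $x=(x_1,\dots,x_N)$ in $X$ put $x_0:=0$ and $(Dx)_k:=x_k-x_{k-1}$. With $\theta:=1-\mu^2$ define

$$\langle x,y\rangle:=\sum_{k=1}^N\theta^{k-1}(x_k,y_k),\qquad\|x\|_\theta^2:=\langle x,x\rangle .$$

For $J$-tuples of sequences we also sum over $j$. Summing the identities $2(x_k,x_k-x_{k-1})=\|x_k\|^2-\|x_{k-1}\|^2+\|x_k-x_{k-1}\|^2$ with weights gives

$$2\langle x,Dx\rangle=\|Dx\|_\theta^2+\mu^2\|x\|_\theta^2+\theta^N\|x_N\|^2 . \tag{3.1}$$

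Since $\mu^2\sum_k\theta^{k-1}\le1$, we have

$$\|Dz\|_\theta\le R,\qquad\mu\|z\|_\theta\le R . \tag{3.2}$$

The optimality condition for (2.3) reads

$$F_k(w)-F_k((Dz)_k)\ge-(z_k,\,w-(Dz)_k)\qquad(w\in X). \tag{3.3}$$

Call $v=(v_{j,k})$ a *splitting* if $v_{j,k}\in X_j$ and $\sum_jv_j=Dz$. Given a splitting, put $y_j:=v_j-tz$. We vary $w$ in (3.3) over $(Dz)_k+X_j$ and use (2.2) to find $v_{j,k}=S_{j,k}(t,y_{j,k})$.

Fix $\nu\geq1$ and write

$$y_j^\nu:=v_j^\nu-tz^\nu,\qquad d:=y^\nu-y^{\nu-1},\qquad e:=z^\nu-z,\qquad w:=v^\nu-v .$$

Then (2.6) says $\sum_j(w_j+d_j)=De$. The map $S_{j,k}(t,\cdot)$ is a proximal map and hence firmly non-expansive. So (2.5) gives $\langle y^{\nu-1}-y-w,w\rangle\ge0$. Because $y_j^\nu-y_j=w_j-te$, we obtain

$$-\langle d,y^\nu-y\rangle=\langle y^{\nu-1}-y-w,w\rangle+t\Big\langle e,\sum_j(w_j+d_j)\Big\rangle\ge t\langle e,De\rangle .$$

Therefore

$$\|y^{\nu-1}-y\|_\theta^2-\|y^\nu-y\|_\theta^2\ge\|d\|_\theta^2+2t\langle e,De\rangle=:\Gamma_\nu .$$

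The number $\Gamma_\nu$ does not depend on the splitting. If $r_\nu$ denotes the infimum of $\|y^\nu-y\|_\theta$ over all splittings, then

$$r_\nu^2+\Gamma_\nu\le r_{\nu-1}^2 . \tag{3.4}$$

Next we bound $r_\nu$ by $\Gamma_\nu$. Apply (2.1), for each $k$, to $\sum_jv_j^\nu-Dz=De-\sum_jd_j$. Subtracting the pieces from $v^\nu$ produces a splitting, and so

$$r_\nu\le C_X\|De\|_\theta+C_X\sqrt J\,\|d\|_\theta+\sqrt J\,t\,\|e\|_\theta .$$

By Cauchy's inequality and (3.1),

$$r_\nu^2\le\Big(\frac{JC_X^2}\mu+JC_X^2+\frac1\mu\Big)\Gamma_\nu\le\frac\gamma\mu\,\Gamma_\nu .$$

With (3.4) this yields $r_\nu^2\le(1+\mu/\gamma)^{-1}r_{\nu-1}^2$. Moreover, $r_0\le C_XR+R/\sqrt J\le2C_XR$ by (2.1) and (3.2).

The last term in (3.1) shows $t\theta^N\|z_N^n-z_N\|^2\le\Gamma_n\le r_{n-1}^2$. Hence

$$\|z_N^n-z_N\|^2\le\frac{4\gamma}{3\mu}\,\theta^{-N}(1+\mu/\gamma)^{1-n}R^2 . \tag{3.5}$$

The first $k$ components of the iterates do not depend on later time steps. The same argument with $k$ in place of $N$ therefore bounds $\|z_k^n-z_k\|^2$ by the right-hand side of (3.5).

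Finally, $\mu\le1/6$, $\mu/\gamma\le1/18$ and $n\mu/\gamma=2N\mu^2$. Consequently

$$\theta^{-N}(1+\mu/\gamma)^{-n}\le\exp\Big(\Big(\frac{36}{35}-\frac{36}{19}\Big)N\mu^2\Big)\le\exp\Big(-\frac{n^2}{5\gamma^2N}\Big),$$

and $4\gamma(1+\mu/\gamma)/(3\mu)\le4\gamma^2N/n$. This proves the theorem. □

### 3.2. Proof of Theorem 2.2

Equip $Y:=X_1\times\dots\times X_J$ with the norm $|v|^2:=J\sum_j\|v_j\|^2$, and put $Bv:=\sum_jv_j$. Then $\|Bv\|\le|v|$. From now on subscripts denote time steps. The parameters are

$$\beta:=N^{1/(2L)}\ge2,\qquad\rho:=1-\frac1{8N},\qquad\tau:=\frac\rho8,\qquad\kappa:=\frac1{216\gamma N^2}.$$

A *chain* of length $M\le N$ with damping $\eta>0$ is given by vectors $f_k\in X$ and proper, convex, lower semi-continuous functionals $G_k$ on $Y$. Its solution $\xi^*=(v_k^*,x_k^*)_{k=1}^M$ is defined recursively by

$$x_k^*=f_k+\sum_{i<k}(Bv_i^*-\eta x_i^*),\qquad v_k^*=h_k(x_k^*),$$

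$$h_k(x):=\operatorname*{argmin}_{w\in Y}\ \frac{|w|^2}{2\tau}+(x,Bw)+G_k(w).$$

We use the Hilbert norm $\|\xi\|_\eta^2:=\sum_k\big(|v_k|^2/\tau+\eta\|x_k\|^2\big)$.

Every $G_k$ that occurs below has the form $c_1F_{k'}(c_2Bw)$ plus a known linear term, with $c_1,c_2>0$. By (2.2), each minimization over $Y$ then consists of $J$ independent local problems.

*Step 1: A random coarse time grid.* Suppose $\beta^2\eta\le1/8$, and let $\xi=(v,x)$ be an approximation of $\xi^*$. Choose independent $s_k\in\{0,1\}$ with $\mathbb P(s_k=1)=1/\beta$. Define $\xi^+=(v^+,x^+)$ recursively by

$$x_k^+=f_k+\sum_{i<k}(Bv_i-\eta x_i)+\beta\sum_{i<k}s_i\big(B(v_i^+-v_i)-\beta\eta(x_i^+-x_i)\big), \tag{3.6}$$

$$v_k^+=\operatorname*{argmin}_{w\in Y}\ \frac{|w|^2+(\beta-1)|w-v_k|^2}{2\tau}+(x_k^+,Bw)+G_k(w). \tag{3.7}$$

We claim that

$$\mathbb E\|\xi^+-\xi^*\|_\eta^2\le(1-1/\beta)\,\|\xi-\xi^*\|_\eta^2 . \tag{3.8}$$

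Put $e_k:=x_k^+-x_k^*$ and

$$a_k:=B(v_k-v_k^*)-\eta(x_k-x_k^*),\qquad d_k:=B(v_k^+-v_k)-\beta\eta(x_k^+-x_k).$$

Then $e_1=0$ and $e_{k+1}=e_k+a_k+\beta s_kd_k$, which also defines $e_{M+1}$. Both $e_k$ and $d_k$ depend only on $s_1,\dots,s_{k-1}$. Since $\mathbb E(\beta s_k)=1$ and $\mathbb E(\beta s_k)^2=\beta$,

$$0\le\mathbb E\|e_{M+1}\|^2\le\mathbb E\sum_k\Big(2(e_k,a_k+d_k)+2\|a_k\|^2+2\beta\|d_k\|^2\Big). \tag{3.9}$$

We have $a_k+d_k=B(v_k^+-v_k^*)-\eta e_k-(\beta-1)\eta(x_k^+-x_k)$. Monotonicity of $\partial G_k$ gives

$$\tau\,(e_k,B(v_k^+-v_k^*))\le-|v_k^+-v_k^*|^2-(\beta-1)(v_k^+-v_k,\,v_k^+-v_k^*)_Y .$$

Together these imply

$$\begin{aligned}2\sum_k(e_k,a_k+d_k)&\le-2\|\xi^+-\xi^*\|_\eta^2-2(\beta-1)(\xi^+-\xi,\,\xi^+-\xi^*)_\eta\\&=-(\beta+1)\|\xi^+-\xi^*\|_\eta^2+(\beta-1)\big(\|\xi-\xi^*\|_\eta^2-\|\xi^+-\xi\|_\eta^2\big).\end{aligned}$$

As $\tau+\beta^2\eta\le1/4$, Cauchy's inequality shows

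$$\sum_k\|a_k\|^2\le\tfrac14\|\xi-\xi^*\|_\eta^2,\qquad\sum_k\|d_k\|^2\le\tfrac14\|\xi^+-\xi\|_\eta^2 .$$

We insert these bounds in (3.9) and use $\beta/2\le\beta-1$. The result is

$$(\beta+1)\,\mathbb E\|\xi^+-\xi^*\|_\eta^2\le(\beta-\tfrac12)\,\|\xi-\xi^*\|_\eta^2,$$

which implies (3.8) because $\beta\ge2$.

*Step 2: The coarse problem is again a chain.* Consider only the indices with $s_k=1$. By (3.6), and by (3.7) multiplied by $\beta$, the pairs $(\beta v_k^+,x_k^+)$ solve a chain on these indices. It has damping $\beta^2\eta$, the same $\tau$, and the data

$$f_k':=f_k+\sum_{i<k}\big(Bv_i-\eta x_i-\beta s_i(Bv_i-\beta\eta x_i)\big),\qquad G_k'(w):=\beta G_k(w/\beta)-\frac{\beta-1}\tau(w,v_k)_Y .$$

Once this coarse chain is solved, all $x_k^+$ follow from (3.6) by summation. All $v_k^+$ then follow from (3.7) in one round.

*Step 3: Recursion.* Let $\eta_l:=\beta^{2l}/(8N)$ for $l=0,\dots,L$, so that $\eta_L=1/8$. We construct procedures $\mathcal S_l$ with the following property: for every chain with damping $\eta_l$ and every initial guess, the root mean square error of the output is at most $\kappa$ times the initial error.

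For $l=L$, set $x_1:=f_1$ and iterate, in parallel for all $k$,

$$x_{k+1}\leftarrow f_{k+1}-f_k+\tfrac78x_k+Bh_k(x_k).$$

If $p:=h_k(x)-h_k(x')$, monotonicity gives $(x-x',Bp)\le-|p|^2/\tau$. Hence

$$\|\tfrac78(x-x')+Bp\|\le\tfrac78\|x-x'\|,\qquad|p|\le\tau\|x-x'\|.$$

So each sweep reduces the $\ell^2$ error of $x$ by the factor $7/8$. Finally set $v_k:=h_k(x_k)$. Then $\|\xi-\xi^*\|^2_{\eta_L}\le2\eta_L\sum_k\|x_k-x_k^*\|^2$, and $O(\log(1/\kappa))$ sweeps suffice.

For $l<L$, the procedure $\mathcal S_l$ repeats the following cycle $m:=\lceil4\beta\log(1/\kappa)\rceil$ times, with fresh random choices.

1. Draw the $s_k$ and form the coarse chain.
2. Apply $\mathcal S_{l+1}$ to it, with the initial guess $(\beta v_k,x_k)$.
3. Insert the result in the right-hand side of (3.6) to obtain $\tilde x_k$ for all $k$.
4. Compute $\tilde v_k$ from (3.7) with $\tilde x_k$ in place of $x_k^+$, and replace $\xi$ by $\tilde\xi=(\tilde v,\tilde x)$.

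Write $\eta=\eta_l$, and let $r$ be the error of the coarse result in the norm $\|\cdot\|_{\beta^2\eta}$. The initial coarse error is at most $\beta\|\xi^+-\xi\|_\eta$. The property of $\mathcal S_{l+1}$ and (3.8) give

$$(\mathbb Er^2)^{1/2}\le2\kappa\beta\,\|\xi-\xi^*\|_\eta .$$

From (3.6) we have $\|\tilde x_k-x_k^+\|\le\frac12\sqrt N\,r$, and from (3.7) we have $|\tilde v_k-v_k^+|\le\tau\|\tilde x_k-x_k^+\|$. Thus $\|\tilde\xi-\xi^+\|_\eta\le Nr/4$. Since $\kappa\le1/(2N\beta^2)$, we conclude with (3.8) that

$$\big(\mathbb E\|\tilde\xi-\xi^*\|_\eta^2\big)^{1/2}\le\Big(1-\frac1{2\beta}+\frac1{4\beta}\Big)\|\xi-\xi^*\|_\eta .$$

After $m$ cycles the error is reduced by $\kappa$, as required.

One call of $\mathcal S_0$ makes $m^l$ calls of $\mathcal S_l$, on chains of expected length $N/\beta^l\geq1$. We have $m\le C\beta\log N$ and $\beta^L=\sqrt N$. After enlarging $C$, the number of rounds is therefore at most

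$$\sum_{l<L}m^{l+1}+Cm^L\log N\le\sqrt N\,(C\log N)^{L+1}, \tag{3.10}$$

and the expected work is at most

$$CJ\sum_{l\le L}m^{l+1}N\beta^{-l}\le JN\beta\,(C\log N)^{L+1}. \tag{3.11}$$

*Step 4: The outer iteration.* Norms of sequences are now unweighted $\ell^2$ norms. For $v\in Y^N$ define $v^+$ recursively by

$$v_k^+:=\operatorname*{argmin}_{w\in Y}\ 4|w-v_k|^2+(z_{k-1}^++Bv_k,Bw)+F_k(Bw),\qquad z_k^+:=\sum_{i\le k}Bv_i^+ . \tag{3.12}$$

Let $v^*$ be any splitting, that is, $Bv^*=Dz$, and put $e:=z^+-z$. Then $B(v^+-v^*)=De$. We add (3.3) to the optimality condition for (3.12) and obtain

$$8(v_k^+-v_k,\,v_k^+-v_k^*)_Y+\big(e_k-B(v_k^+-v_k),\,(De)_k\big)\le0 .$$

Sum over $k$ and use $\sum_k(e_k,(De)_k)\ge\frac12\|De\|^2$ and $|v^+-v|\,\|De\|\le|v^+-v|^2+\frac14\|De\|^2$. This gives

$$|v^+-v^*|^2+\tfrac34|v^+-v|^2+\tfrac1{16}\|De\|^2\le|v-v^*|^2 .$$

Let $\operatorname{dist}(v)$ be the distance from $v$ to the set of splittings. By (2.1), $\operatorname{dist}(v^+)^2\le(\gamma/3)\|De\|^2$. Hence

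$$\operatorname{dist}(v^+)\le\Big(1+\frac3{16\gamma}\Big)^{-1/2}\operatorname{dist}(v)\le\Big(1-\frac1{12\gamma}\Big)\operatorname{dist}(v),\qquad|v^+-v|\le2\operatorname{dist}(v). \tag{3.13}$$

The pairs $(\rho^kv_k^+,\ \rho^{k-1}z_{k-1}^+)$ solve a chain with $f_k=0$ and damping $\eta_0=1-\rho$. To see this, multiply the functional in (3.12) by $\rho^{2k-1}$ and note that $4/\rho=1/(2\tau)$.

We approximate this chain by $\mathcal S_0$, starting from the pairs formed in the same way from $v$ and its partial sums. The initial error is at most $\sqrt{17N}\,|v^+-v|$. Since $\rho^{-N}\sqrt\tau\le1$, undoing the scaling gives $\tilde v$ with

$$\big(\mathbb E|\tilde v-v^+|^2\big)^{1/2}\le9\kappa\sqrt N\operatorname{dist}(v)\le\frac{\operatorname{dist}(v)}{24\gamma}.$$

By (3.13), the step $v\mapsto\tilde v$ reduces $\operatorname{dist}$ in root mean square by the factor $1-1/(24\gamma)$.

The algorithm starts from $v=0$, repeats this step, and returns $\tilde z_k:=\sum_{i\le k}Bv_i$. We have $\operatorname{dist}(0)\le\sqrt{\gamma}\,R$ and $\max_k\|\tilde z_k-z_k\|\le\sqrt N\operatorname{dist}(v)$. Hence $C\log(N/\delta)$ repetitions suffice, and (3.10) and (3.11) complete the proof. □

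### 3.3. Proof of Theorem 2.3

For the upper bound we use the Peaceman–Rachford variant of Algorithm 2.1, with $\mu:=n/N$ and the notation of §3.1. Start from $y^0=0$ and set

$$v_k^\nu:=S_{1,k}(\mu,y_k^{\nu-1}),\qquad(D+\mu)z^\nu=2v^\nu-y^{\nu-1},\qquad y^\nu:=(D-\mu)z^\nu .$$

By (3.3), $y:=(D-\mu)z$ is a fixed point. By (3.1), every sequence $x$ satisfies

$$\|(D-\mu)x\|_\theta\le q\,\|(D+\mu)x\|_\theta,\qquad\mu\theta^N\|x_N\|^2\le\|(D+\mu)x\|_\theta^2,$$

where $q^2:=(1-\mu)/(1+\mu)$. The map $2S_{1,k}(\mu,\cdot)-\mathrm{Id}$ is non-expansive, so

$$\|(D+\mu)(z^n-z)\|_\theta\le q^{n-1}\|y\|_\theta\le q^n\|(D+\mu)z\|_\theta\le2q^nR .$$

The upper bound follows because $\theta^{-N/2}q^n=e^{-NI(n/N)}$.

For the lower bound we use an adversary in the manner of [NY]. Let $e_{-N},\dots,e_N$ be orthonormal vectors, to be chosen later. Define $K_1:=\{e_0\}$ and

$$K_k:=\{x:\ (x,e_i-e_{i+1})=0\ \text{ for }-N\le i<N,\ i\equiv k\bmod2\}\qquad(k\ge2).$$

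Let $F_k$ be the support function of $K_k$. Then $-z_k$ is the projection of $-z_{k-1}$ onto $K_k$, and so $R\le\sqrt2$. For $k\ge2$ these projections average neighbouring coefficients. Induction gives

$$-z_N=2^{1-N}\sum_{i=0}^{N-2}\binom{N-2}i\,(e_{2i-N+2}+e_{2i-N+3}).$$

The answers to the queries are $S_{1,1}(t,y)=y-te_0$ and, for $k\geq 2$,

$$S_{1,k}(t,y)=\tfrac12\sum_{i\equiv k}(y,e_i-e_{i+1})(e_i-e_{i+1}).$$

When the queries of round $\nu$ have been posed, choose $e_{\pm(\nu-1)}$ orthogonal to all previously chosen $e_i$ and to all vectors queried so far. Later choices will be orthogonal to these queries as well. The answers in round $\nu$ therefore involve only the $e_i$ with $|i|\le\nu-1$, and they remain valid. After round $n$, choose the remaining $e_i$ orthogonal also to the output.

The error is then at least $|(z_N,e_n)|$. With $j:=\lfloor(N+n)/2\rfloor$ we have $1\le j\le N-1$, and

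$$|(z_N,e_n)|=2^{1-N}\binom{N-2}{j-1}\ge\frac{2}{N}\,2^{-N}\binom Nj\ge\frac2{N(N+1)}\,e^{-NI(n/N)} .$$

The last step uses the standard bound $2^{-N}\binom Nj\ge(N+1)^{-1}e^{-NI(|2j-N|/N)}$ and $|2j-N|\le n$. Division by $R\le\sqrt2$ proves the claim. □

## 4. Elastoplasticity

We recall how backward Euler steps in small strain plasticity take the form (2.3). Details are in [C, §4] and [HR].

The body occupies a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, is clamped on $\partial\Omega$, and is initially undeformed. At step $k$ it carries the body force $b_k\in L^2(\Omega)^d$. Let $V\subseteq H_0^1(\Omega)^d$ be a closed space of displacements. Let $Q$ be a closed space of symmetric, trace-free $L^2$ matrix fields, the plastic strains. We write $\epsilon(u)$ for the symmetric gradient and $\mathbb C$ for the elasticity tensor.

**Example 4.1** (Linear kinematic hardening). Let $H>0$ be the hardening modulus and $\sigma_y\in L^\infty(\Omega)$, $\sigma_y\geq0$, the yield stress. For $z=(u,p)\in X:=V\times Q$ set

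$$\|z\|^2:=\int_\Omega\mathbb C[\epsilon(u)-p]:(\epsilon(u)-p)+H|p|^2\,dx,$$

$$\psi_k(z):=\psi(z):=\int_\Omega\sigma_y|p|\,dx,\qquad\ell_k(z):=\int_\Omega b_k\cdot u\,dx .$$

Then (2.3) is the time-discrete von Mises problem. By Korn's inequality, $\|\cdot\|$ is equivalent to the $H^1\times L^2$ norm, uniformly in $V$ and $Q$.

Identify $X^*$ with $X$ and put $\ell_0:=0$. We have $\ell_k-z_k\in\partial\psi(z_k-z_{k-1})$ and, by positive homogeneity, $\ell_{k-1}-z_{k-1}\in\partial\psi(0)$. Monotonicity of $\partial\psi$ gives $\|z_k-z_{k-1}\|\le\|\ell_k-\ell_{k-1}\|$. Hence $R$ is bounded by the variation of the load:

$$R\le\sum_{k=1}^N\|\ell_k-\ell_{k-1}\| . \tag{4.1}$$

**Example 4.2** (Perfect plasticity and linear isotropic hardening). Here the primal quadratic form is only semi-definite, so we use the stress formulation. Let $X$ be the space of generalized stresses with the complementary energy norm. Let $K_k$ be the closed convex set of those that satisfy the yield condition and balance $b_k$, and assume $K_k\ne\emptyset$.

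The generalized stress $\Sigma_k$ is the projection of $\Sigma_{k-1}$ onto $K_k$, which is Moreau's catching-up scheme [M]. This is (2.3) with $z_k=-\Sigma_k$, $\ell_k=0$, and $\psi_k$ the support function of $K_k$.

Theorems 2.1 and 2.2 apply with $J=1$ and absolute constants. A local problem is then one global projection onto $K_k$. For these two models we therefore obtain parallelism in time only.

## 5. Domain decomposition in plasticity

We now consider Example 4.1 with continuous, piecewise affine displacements and piecewise constant plastic strains on a regular triangulation of mesh size $h$.

### 5.1. Overlapping subdomains

We use the decomposition of [C, §§5.2–5.3]. Let $\omega_1,\omega_2,\dots$ be a quasi-uniform partition of $\Omega$ into mesh subdomains of size $h_0$. Enlarge each $\omega_i$ to a mesh subdomain $\Omega_i$, with overlap proportional to $h_0$. Let $V_i\subset V$ consist of the functions supported in $\overline\Omega_i$, and $Q_i\subset Q$ of those supported in $\overline\omega_i$. Let $V_0\subset V$ be a finite element space on a quasi-uniform coarse mesh of size $h_0$.

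By [X, Lemma 7.1], every $u\in V$ is a sum of functions $u_i\in V_i$, $i\geq0$, with $\sum_i\|u_i\|_{H^1}^2\le C\|u\|_{H^1}^2$. The constant does not depend on $h$ or $h_0$.

Colour the $\Omega_i$ with a bounded number $J-1$ of colours, so that subdomains of equal colour are disjoint. For $j<J$ let $X_j$ be the sum of the spaces $V_i\times Q_i$ of colour $j$, and let $X_J:=V_0\times\{0\}$. A local problem on $X_j$, $j<J$, falls into independent subdomain problems.

Condition (2.1) follows from the cited lemma and restriction of $p$ to the $\omega_i$. Condition (2.2) holds because the $\omega_i$ are disjoint. This proves the following statement.

**Corollary 5.1.** *For von Mises plasticity with linear kinematic hardening and the above decomposition, Theorems 2.1 and 2.2 hold with $R$ bounded as in (4.1). The constants $J$ and $\gamma$ are bounded independently of $h$, $h_0$, $N$, the loads and the yield stress.*

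### 5.2. A lower bound for von Mises plasticity

Let $\Omega=(0,M+1)\times(-1,1)$. Divide it into unit squares and cut each square along the direction $(1,1)$. The interior nodes are $(i,0)$, $i=1,\dots,M$, with hat functions $\varphi_i$. The triangle

$$T_i:=\operatorname{conv}\{(i,0),(i,1),(i+1,1)\}$$

has $(i,0)$ as its only interior vertex. Let $\mathbb C$ be the identity and $H=1$. Let $\sigma_y=1$ on $T_1,\dots,T_M$ and $\sigma_y=2$ elsewhere.

Take the subdomains $\Omega_i:=(i-1,i+1)\times(-1,1)$ in two colours, and any partition into mesh subdomains $\omega_i\subset\Omega_i$. By Korn's inequality and Friedrichs' inequality across the strip, $\|\cdot\|$ is equivalent to the Euclidean norm of the coefficients, uniformly in $M$. So (2.1) and (2.2) hold with $J=2$ and an absolute $\gamma$. No coarse space is needed.

Suppose processor $i$ knows the mesh, the material, and the entire load history on $\Omega_i$. In a *method with $n$ exchanges*, the processors may compute without restriction and share random numbers. They may send messages of any length to their neighbours $n$ times. At the end each processor returns an approximation on its subdomain. The algorithms of Theorems 2.1 and 2.2 need a bounded number of exchanges per round. So does two-colour Schwarz waveform relaxation per iteration.

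**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $1\le n\le cN$ and $M=n+4$. Then there are two load histories, with $\|b_k\|_{L^2}\le C$ and $R\le C\sqrt N$, such that every method with $n$ exchanges has, for one of them, a root mean square error in $z_N$ of at least*

$$c\,\frac nN\,\exp\Big(-\frac{Cn^2}N\Big).$$

For large $N$ and $e^{-N}\le\delta\le N^{-2}$, an error $\delta R$ on all these strips therefore requires at least $c'\sqrt{N\log(1/\delta)}$ exchanges, with an absolute $c'>0$.

*Proof.* The two histories will differ only in the first step and only near the left end. The later loads move the resulting difference to the right by slow rotations. It is a familiar device that many small projections can imitate a rotation; see, for example, [KM].

For $p\in Q$ let $Up\in V$ be such that $\epsilon(Up)$ is the $L^2$ projection of $p$ onto $\epsilon(V)$. Put

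$$Ap:=2p-\operatorname{dev}\epsilon(Up),\qquad(p,q)_A:=\int_\Omega Ap:q\,dx .$$

The operator $A$ is symmetric with spectrum in $[1,2]$. Each triangle has area $1/2$, so $|Ap|\le2\|p\|_A$ pointwise.

Suppose the load at step $k$ is $v\mapsto\int_\Omega\epsilon(\bar u_k):\epsilon(v)\,dx$ with $\bar u_k\in V$. Then $(u_k,p_k)$ solves step $k$ if and only if $u_k=\bar u_k+Up_k$ and, on every triangle,

$$\chi_k:=\operatorname{dev}\epsilon(u_k)-2p_k=\operatorname{dev}\epsilon(\bar u_k)-Ap_k$$

satisfies

$$|\chi_k|\le\sigma_y,\qquad\chi_k:(p_k-p_{k-1})=\sigma_y|p_k-p_{k-1}| . \tag{5.1}$$

Let $\Pi_i\subset Q$ be the two-dimensional space of fields supported in $T_i$. We identify such a field with its value. Let $P_i$ be the $A$-orthogonal projection onto $\Pi_i$. For $q\in\Pi_i$ and $g:=(Ap)|_{T_i}$ we have

$$\tfrac12|q|^2\le\|q\|_A^2\le|q|^2,\qquad q:g=2(q,P_ip)_A,\qquad\sqrt2\,\|P_ip\|_A\le|g|\le2\|P_ip\|_A . \tag{5.2}$$

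*Step 1: Neighbouring planes are coupled.* The stiffness matrix $K$ of $\int_\Omega\epsilon(u):\epsilon(v)\,dx$ is block tridiagonal with $2\times2$ blocks. Its spectrum lies in a fixed compact subset of $(0,\infty)$, and

$$\operatorname{tr}K_{i,i+1}=\tfrac32\int_\Omega\nabla\varphi_i\cdot\nabla\varphi_{i+1}\,dx=-\tfrac32 .$$

Let $Z$ be the principal submatrix of $K^{-1}$ for the nodes $i$ and $i+1$. Its inverse is a Schur complement of $K$. By tridiagonality, $(Z^{-1})_{12}=K_{i,i+1}$. Hence $K_{i,i+1}=-Z_{11}^{-1}Z_{12}(Z^{-1})_{22}$, and so $|Z_{12}|$ is bounded below uniformly in $i$ and $M$.

On $T_i$ we have $\nabla\varphi_i=-\mathbf e$ with $\mathbf e:=(0,1)^T$. For $a\in\Pi_i$ and $a'\in\Pi_{i+1}$ this gives

$$(a,a')_A=-\tfrac14\,(a\mathbf e)\cdot Z_{12}(a'\mathbf e).$$

The map $a\mapsto a\mathbf e$ is an isomorphism onto $\mathbb R^2$. Thus there are $A$-unit vectors $a,a'$ with $(a,a')_A\ge c_0$, for an absolute $c_0>0$.

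Fix an integer $m\geq2$ such that $\vartheta:=\pi(m-1)/(2m-1)$ satisfies $\cos\vartheta\le c_0$. By rotating $a'$ within $\Pi_{i+1}$ we arrange that the $A$-angle between $a$ and $a'$ equals $\vartheta$. Reflection in $a^\perp$ followed by reflection in $a'^\perp$ rotates $\operatorname{span}\{a,a'\}$ by $2\vartheta$. Since $2m\vartheta=\vartheta+(m-1)\pi$, the $m$-th power of this product maps $a$ to $\pm a'$.

*Step 2: Transport.* A *turn at $i$* rotates $P_ip$ in the Euclidean plane $(\Pi_i,(\cdot,\cdot)_A)$ by an angle $\alpha\in[-\pi,\pi]$ and keeps $p-P_ip$ fixed. The effect of reflection in $a^\perp$ on any given $p$ can be produced by a turn at $i$. The same holds for $a'$ and turns at $i+1$.

Given $p$, let $\lambda:=\|P_ip\|_A$. One turn at $i$ makes $(p,a)_A=\lambda$. By Step 1, $2m$ further turns at $i$ and $i+1$ then make $|(p,a')_A|=\lambda$. At that point $\|P_{i+1}p\|_A\ge\lambda$.

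Let $C_1:=2\pi^2(2m+1)$ and

$$s:=\Big\lfloor\frac{N-1}{(2m+1)(M-1)}\Big\rfloor .$$

If $c$ is small, then $s\ge2C_1$ and $s$ is comparable to $N/n$. We replace each turn by $s$ *moves*. A move rotates $P_ip$ by $\alpha/s$ and multiplies it by $1-\pi^2/s^2$. The product of these $s$ moves is a linear contraction that differs from the turn by at most $\pi^2/s$ in norm.

Start from any $p_1\in\Pi_1$ with $\|p_1\|_A=1/(2s)$. For $i=1,\dots,M-1$ proceed as follows, with $\lambda_i:=\|P_ip\|_A$ for the current $p$. If $\|P_{i+1}p\|_A\ge\lambda_i$, do nothing. Otherwise perform the $(2m+1)s$ moves just described.

These moves act only on the $A$-projection $w$ of $p$ onto $\Pi_i+\Pi_{i+1}$. Write $w=w'+w''$ with $w'\in\Pi_i$ and $w''\in\Pi_{i+1}$. Then

$$\|w\|_A^2=(P_ip,w')_A+(P_{i+1}p,w'')_A\le\lambda_i(\|w'\|_A+\|w''\|_A)\le2\lambda_i\|w\|_A .$$

Thus $\|w\|_A\le2\lambda_i$, and in both cases $\lambda_{i+1}\ge(1-C_1/s)\lambda_i$.

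Let $p_2,p_3,\dots$ be the results of the successive moves, continued constantly up to $p_N$, and let $p_0:=0$. Then

$$|Ap_k|\le\frac1s\ \text{ everywhere},\qquad\|P_Mp_N\|_A\ge\frac1{2s}\,e^{-2C_1M/s}. \tag{5.3}$$

*Step 3: Each move is a load step.* Let $k\ge2$, and suppose that $\Delta:=p_k-p_{k-1}\ne0$ comes from a move at $i$. Write $w:=P_ip_{k-1}$, $w^+:=P_ip_k$ and $g:=(Ap_k)|_{T_i}$. We have $\|\Delta\|_A\le(2\pi/s)\|w\|_A$, and therefore

$$-(\Delta,w^+)_A=\Big(\cos\frac\alpha s-1+\frac{\pi^2}{s^2}\Big)\|w\|_A\|w^+\|_A\ge\frac\pi{4s}\|\Delta\|_A\|w^+\|_A .$$

By (5.2), $-\Delta:g\ge|\Delta|\,|g|/(2s)$. With $\mathbf n:=\Delta/|\Delta|$ and $|g|\le1/s$ this yields

$$|\mathbf n+g|^2\le1-|g|/s+|g|^2\le1 . \tag{5.4}$$

For $\zeta\in\mathbb R^2$ we have $|\operatorname{dev}\epsilon(\zeta\varphi_i)|=|\zeta|\,|\nabla\varphi_i|/\sqrt2$. So we can choose $\bar u_k=\zeta\varphi_i$ with $\operatorname{dev}\epsilon(\bar u_k)=\mathbf n+g$ on $T_i$. This field vanishes on all other $T_j$, and its modulus is at most $\sqrt2\,|\mathbf n+g|$ everywhere.

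Define $\bar u_1$ in the same way, with $i=1$ and $\Delta=p_1$. In this case we only have $|\mathbf n+g|\le1+1/s$. If $p_k=p_{k-1}$, let $\bar u_k:=0$.

Now $\chi_k=\mathbf n$ on the triangle where $p$ changes. On the other $T_j$ we have $|\chi_k|\le1/s$. On the remaining triangles, $|\chi_k|\le\sqrt2(1+1/s)+1/s\le2$. Hence (5.1) holds, and the solution for this first history is $(\bar u_k+Up_k,\,p_k)$.

The second history has zero load at $k=1$ and the same loads for $k\ge2$. By (5.4), $|\operatorname{dev}\epsilon(\bar u_k)|\le\sigma_y$ for $k\ge2$. Its solution is therefore purely elastic and equals $(\bar u_k,0)$ for $k\geq2$.

These loads are produced by the body forces that equal $6(K\bar u_k)_j$ on $T_j$ and vanish elsewhere. They are uniformly bounded in $L^2$, and the solutions are uniformly bounded in $X$. So $R\le C\sqrt N$.

*Step 4: Conclusion.* The two histories differ only on $T_1\cup T_2$, which is seen only by processors $1$, $2$ and $3$. After $n=M-4$ exchanges, the output of processor $M$ thus has the same distribution for both. Such locality arguments are standard in distributed optimization; compare [AS].

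On $T_M$ the two exact values of $\chi_N$ differ by $Ap_N$. By (5.2) and (5.3), this difference has modulus at least $c(n/N)e^{-Cn^2/N}$. Since $|\operatorname{dev}\epsilon(u)-2p|\le|\epsilon(u)-p|+|p|$, the triangle inequality proves the theorem. □

### 5.3. Remarks

Take $N=n^2$ in Theorem 5.1. The relative error after $n$ exchanges is then at least of order $n^{-2}$. Consequently the linear convergence theorem of [C] does not extend to Schwarz waveform relaxation with constants that depend only on $\gamma$. The example uses strips of growing length, and the theorem does not cover methods with global communication. Theorem 2.3 permits global communication, but it concerns deterministic methods and the abstract class (2.3).

The upper bounds use the quadratic energy through the summation identity behind (3.1). They do not cover the general smooth energies allowed in [C], and they assume that the local problems are solved exactly.

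Theorem 2.2 is an asymptotic result, and its factor $\Lambda$ is large for moderate $N$. We do not know whether the work $N^{1+o(1)}$ can be lowered to $N$ times a power of $\log N$ while keeping about $\sqrt N$ rounds.
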